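\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rank}{\operatorname{rank}}

\title{Approximating Representation Distances from Graph Summaries\\
by a Single Weighted Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reusable embeddings make it inexpensive to compare the internal representations
of many trained networks. Yet an embedding read from a graph summary cannot
separate computations that share that summary. Lin, Herbst, and Jegelka (2026)
bound the resulting error uniformly over a compact domain. We give a simpler
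proof of their uniform approximation theorem, with the same hypotheses and
constants. The theorem requires a continuous map that sends each summary close
to all the descriptors behind it. The known arguments assemble this map from
local pieces. We write it down as one weighted average, with no covering
argument, partition of unity, or selection theorem. We also shorten the proof of
their finite-bank theorem, and we include complete proofs of their retrieval and
stitching guarantees.
\end{abstract}

\section{Introduction}

Searching a collection of trained networks for corresponding layers requires
many comparisons between internal representations. The $\mathsf{PARIS}$
framework of \citet{lin2026} predicts these comparisons from weights and
architecture. Its independent estimator pools the graph of a computation into a
summary, passes the summary through a readout network, and compares the
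resulting embeddings by a calibrated Euclidean distance.

Which scores can such an estimator represent? Suppose that the target is close
to a calibrated distance between descriptors in a Hilbert space. Information can
then be lost in two places: the embedding has finite dimension, and different
graphs can have the same summary. The uniform approximation theorem of
\citet{lin2026} bounds the error in terms of these two losses. Their paper
states four theorems without naming a main one. We treat uniform approximation
as the main theorem, since it is their most general expressivity result and has
the most involved proof. We prove the other three as well.

The difficulty is continuity. For each summary, one can find a center close to
all the projected descriptors with that summary. However, the best center can
jump as the summary moves, and the readout is only assumed to approximate
continuous maps. The original proof repairs this by finding a neighborhood on
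which each center remains usable, passing to finitely many neighborhoods, and
blending their centers. We ask whether this assembly is needed:

\begin{tcolorbox}
\textit{Can the map that the readout has to approximate be given by one formula,
whose continuity and accuracy are both visible from the formula?}
\end{tcolorbox}

It can. We average over all centers at once, using a Lipschitz weight that is
positive exactly on the usable ones. The average is continuous because the
weight is continuous, and it is accurate because balls are convex.

\textbf{This paper contributes}
\textit{(i)} a proof of the uniform approximation theorem from this formula,
together with an example showing that the bound is sharp,
\textit{(ii)} a proof of the finite-bank theorem in which one construction gives
both exact realization and spectral approximation, and
\textit{(iii)} condensed proofs of the retrieval and stitching guarantees.
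All four statements are due to \citet{lin2026}. We use none of their results as
an input.

\section{Related work}

\noindent\textbf{Continuous selection and approximation on fibers.}
The closest argument is that of \citet{lin2026}, which is an instance of the
partition-of-unity method of \citet{michael1956} and \citet{browder1968}; see
\citet{gutev2026} for a recent treatment. Approximating a set-valued map by a
continuous function, with error governed by Chebyshev radii, was studied by
\citet{olech1968}. The map we need can also be obtained from the distance formula
of \citet{machado1977}. The short proof of that formula by \citet{ransford1984},
presented in general form by \citet{chen2019}, takes a minimal closed set and
glues two approximants. Citing any of these results would move the main step of
the proof elsewhere, so we construct the map directly.

\noindent\textbf{Selections defined by averages.}
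Barycenters give selections of Lipschitz convex-valued maps \citep{aubin1984},
and \citet{semenov2008} constructs continuous selections as parameter-dependent
integrals. Normalized distance weights are familiar from interpolation
\citep{shepard1968}, and taking a minimum of Lipschitz functions is the device
behind the extension formula of \citet{mcshane1934}. Our formula combines these
classical ideas. We are not aware of an earlier use of this particular weight
for approximation on fibers.

\noindent\textbf{Finite banks and candidate selection.}
The criterion for Euclidean distance matrices goes back to
\citet{schoenberg1935} and \citet{young1938}, and spectral truncation is
classical scaling \citep{torgerson1952}. We interpolate with the triangular ReLU
system of \citet{zhang2017}. The validation bounds for stitching are standard
consequences of the exponential moment bound of \citet{hoeffding1963}.

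\section{A Weighted Average of Admissible Centers}

\noindent\textbf{Notation.}
We write $t_+=\max\{t,0\}$, $e_i$ for a standard basis vector, $\one$ for the
all-ones vector, and $P_V$ for the orthogonal projection onto a subspace $V$.
The symbol $\|\cdot\|$ denotes the Euclidean or Hilbert norm of a vector and the
operator norm of a linear map.

\subsection{Problem formulation}

A fixed backbone maps each graph $G$ to a summary $s_\psi(G)\in\R^p$. Given a
calibration $q$, a readout $\varphi:\R^p\to\R^k$, and an unrestricted head
$W_{\mathsf h}\in\R^{k_{\mathsf h}\times k}$, the independent estimator predicts
\begin{equation}\label{eq:predictor}
 \widehat y(G,G')=q\bigl(\widehat\rho(G,G')\bigr),\qquad
 \widehat\rho(G,G')=
 \bigl\|W_{\mathsf h}\bigl(\varphi(s_\psi(G))-\varphi(s_\psi(G'))\bigr)\bigr\|.
\end{equation}
We always use the same kind of head. For a Euclidean space $V$ with
$\dim V\le\min\{k,k_{\mathsf h}\}$, fix linear isometries $U:V\to\R^k$ and
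$U':V\to\R^{k_{\mathsf h}}$, and put
\begin{equation}\label{eq:head}
 W_{\mathsf h}=U'U^*,\qquad\text{so that}\qquad
 \|W_{\mathsf h}z\|=\|U^*z\|,\quad U^*U=I,\quad \|U^*\|\le1.
\end{equation}
It remains to choose the readout.

\subsection{Constructing the map that the readout approximates}

Let $f(G)\in V$ be the projected descriptor of $G$, and fix a tolerance
$\tau>0$. Call $c\in V$ \emph{admissible} for a summary $s$ if
$\|c-f(G)\|<\tau$ for every $G$ in the fiber $s_\psi^{-1}(s)$. Our construction
is
\begin{equation}\label{eq:formula}
 w(s,c)=\min_{G}\Bigl\{\|s-s_\psi(G)\|+\bigl(\tau-\|c-f(G)\|\bigr)_+\Bigr\},
 \qquad
 F(s)=\frac{\int_C c\,w(s,c)\,dc}{\int_C w(s,c)\,dc},
\end{equation}
where $C$ is a ball in $V$. The expression in braces vanishes exactly when $G$
witnesses that $c$ is not admissible for $s$. The minimum runs over all graphs,
including those outside the fiber, and this is what makes $w$ continuous.

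An example shows why a weight is needed. Take the domain
$([0,1]\times\{0\})\cup\{(0,2)\}$, let $s_\psi$ and $f$ be the two coordinates,
and let $\tau>1$. The admissible interval is $(2-\tau,\tau)$ at $s=0$ and
$(-\tau,\tau)$ for $s>0$. Both the best center and the unweighted centroid of
this interval jump from $1$ to $0$. In Eq.~(\ref{eq:formula}), the centers
$c\le2-\tau$ have weight at most $s$, so they fade out as $s\to0$.

\subsection{Theoretical properties}

The results below are stated formally and proved in App.~\ref{app:theory}.

\begin{proposition}[Uniform approximation; informal]
Suppose that the projected descriptors on each fiber have radius at most
$\alpha$, that the discarded components have diameter $\beta$, and that the
target is within $\kappa$ of a calibrated descriptor distance. For an
$L_q$-Lipschitz calibration, a universal readout comes arbitrarily close to the
uniform error bound $L_q\sqrt{4\alpha^2+\beta^2}+\kappa$.
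\end{proposition}

\begin{proposition}[Finite banks; informal]
On finitely many graphs with distinct summaries, a target is realizable exactly
when its inverse calibration is a Euclidean distance matrix that fits in the
available dimension. For a Euclidean target of higher dimension, the first
discarded eigenvalue controls the error.
\end{proposition}

These are Theorems~\ref{thm:uniform} and~\ref{thm:finite}.
Theorems~\ref{thm:retrieval} and~\ref{thm:stitch} turn score accuracy into
guarantees for choosing a layer or a stitching candidate.

\section{Discussion}

Even in its shortest form, the partition-of-unity proof must show that each
center serves an open set of summaries, extract a finite subcover, and build
functions subordinate to it. The original proof also produces an optimal center
for each fiber and locates it in a convex hull. Eq.~(\ref{eq:formula}) removes
these steps. The normalized weight plays the role of a partition of unity, but
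it is written down in advance and involves no choices. One only checks that a
minimum over a compact set is attained and that a minimum of $1$-Lipschitz
functions is $1$-Lipschitz. The integral uses the finite dimension of $V$, which
the theorem already assumes. The passage from $F$ to the final bound, by readout
approximation and orthogonality, follows \citet{lin2026}.

The gains for the other theorems are smaller. For finite banks, exact
realization becomes the zero-error case of spectral truncation, and the spectral
bound becomes a triangle inequality. For stitching, all screening bounds follow
from the stability of a minimum under uniform perturbations. The retrieval proof
and the concentration step for stitching are the original arguments in condensed
form, and we claim no new idea for them.

\appendix
\section*{Appendices}

\section{Theoretical properties}\label{app:theory}

\subsection{Geometry of independent scores}

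We begin with the main theorem.

\begin{theorem}[Uniform approximation]\label{thm:uniform}
Let $s_\psi:\K\to\R^p$ and $\Phi:\K\to\mathcal H$ be continuous maps on a
nonempty compact metric space $\K$, with $\mathcal H$ a real Hilbert space. Put
\[
 S=s_\psi(\K),\qquad M=\sup_{G}\|\Phi(G)\|,\qquad
 \rho(G,G')=\|\Phi(G)-\Phi(G')\|.
\]
Let $q:[0,\infty)\to\R$ be $L_q$-Lipschitz on $[0,2M+2]$, and let
$y:\K\times\K\to\R$ satisfy $\kappa=\sup|q\circ\rho-y|<\infty$. Suppose that
every continuous map from a compact subset of $\R^p$ to $\R^k$ is a uniform limit
of allowed readouts. For a finite-dimensional subspace $V\subseteq\mathcal H$,
write $f=P_V\Phi$ and $r_V=\Phi-f$, and set
\[
 \alpha=\sup_{s\in S}\ \inf_{c\in V}\ \sup_{G:\,s_\psi(G)=s}\|f(G)-c\|,
 \qquad
 \beta=\sup_{G,G'}\|r_V(G)-r_V(G')\|.
\]
If $0<a\le1$ and the positive integers $k,k_{\mathsf h}$ are at least $\dim V$,
then some allowed readout and some head in Eq.~(\ref{eq:predictor}) give
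\[
 \sup_{G,G'\in\K}|\widehat y(G,G')-y(G,G')|
 \le L_q\sqrt{4(\alpha+a)^2+\beta^2}+\kappa.
\]
\end{theorem}

\begin{proof}
\textbf{The average.}
Let $\tau=\alpha+a/2$ and $C=\{c\in V:\|c\|\le M+\frac12\}$. Integrals over $C$
use Lebesgue measure on $V$, which is a unit point mass if $V=\{0\}$. For
$s\in S$ and $c\in C$, define
\[
 w(s,c)=\min_{G\in\K}
 \Bigl\{\|s-s_\psi(G)\|+\bigl(\tau-\|c-f(G)\|\bigr)_+\Bigr\}\ \ge0.
\]
Each expression in braces is $1$-Lipschitz in $s$ and in $c$, hence so is $w$.
The minimum is attained because $\K$ is compact, so
\begin{equation}\label{eq:support}
 w(s,c)>0\quad\Longleftrightarrow\quad
 \|c-f(G)\|<\tau\ \text{ for all $G$ with } s_\psi(G)=s.
\end{equation}
Since $\tau>\alpha$, for each $s$ some $c\in V$ satisfies the right-hand
condition. Its nearest point in $C$ does too, because projection onto the ball
$C$ is $1$-Lipschitz and fixes every $f(G)$. Thus the continuous function
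$w(s,\cdot)$ has positive integral, and
\[
 F(s)=\frac{\int_C c\,w(s,c)\,dc}{\int_C w(s,c)\,dc}
\]
is a continuous map $S\to C$. By Eq.~(\ref{eq:support}), $F(s_\psi(G))$ is an
average of points within $\tau$ of $f(G)$, so $\|F(s_\psi(G))-f(G)\|\le\tau$.

\textbf{The readout.}
Use the head in Eq.~(\ref{eq:head}) and a readout $\varphi$ within $a/2$ of $UF$
on $S$. Then $g(G)=U^*\varphi(s_\psi(G))\in V$ is within $a/2$ of
$F(s_\psi(G))$. Hence
\[
 \|g(G)-f(G)\|\le\alpha+a,\qquad \|g(G)\|\le M+1,\qquad
 \widehat\rho(G,G')=\|g(G)-g(G')\|.
\]

\textbf{The error.}
Fix $G,G'$ and write $\Delta h=h(G)-h(G')$. Since $g-f$ takes values in $V$ and
$r_V$ takes values in $V^\perp$,
\[
 |\widehat\rho-\rho|^2\le\|\Delta g-\Delta\Phi\|^2
 =\|\Delta(g-f)\|^2+\|\Delta r_V\|^2\le4(\alpha+a)^2+\beta^2.
\]
Both $\widehat\rho$ and $\rho$ lie in $[0,2M+2]$, so
$|\widehat y-y|\le L_q|\widehat\rho-\rho|+\kappa$, which proves the bound.
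\end{proof}

The bound is sharp as $a\to0$. Take two graphs with the same summary and with
descriptors $\pm(\alpha,\beta/2)\in\R^2$. Let $V$ be the first axis,
$q(t)=L_qt$, and $y=q\circ\rho+\kappa$. Every estimator predicts $0$ on this
pair, so its error is exactly $L_q\sqrt{4\alpha^2+\beta^2}+\kappa$.

On a finite bank with distinct summaries, interpolation takes the place of
averaging.

\begin{theorem}[Finite-bank realizability and spectral approximation]
\label{thm:finite}
Let $G_1,\dots,G_N$, $N\ge2$, have distinct summaries $s_i=s_\psi(G_i)$. Allow
all finite ReLU networks with biases and affine output as readouts, and write
$\widehat Y_{ij}=\widehat y(G_i,G_j)$. Let $q:[0,\infty)\to[0,\infty)$ be
strictly increasing with $q(0)=0$, and let $Y$ be a symmetric $N\times N$ matrix
with zero diagonal and entries in the range of $q$. With $k,k_{\mathsf h}\ge1$,
put
\[
 D_{ij}=q^{-1}(Y_{ij}),\qquad J=I-\tfrac1N\one\one^\top,\qquad
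 B=-\tfrac12JD^{\circ2}J,\qquad d_*=\min\{k,k_{\mathsf h}\},
\]
where $D^{\circ2}$ is the entrywise square.

(i) Some readout and head give $\widehat Y=Y$ if and only if $B\succeq0$ and
$\rank B\le d_*$. In that case, one hidden layer of width at most $N-1$ is
enough.

(ii) Suppose that $B\succeq0$, with eigenvalues
$\lambda_1\ge\dots\ge\lambda_N$, and that $q$ is $L_q$-Lipschitz on
$[0,\max_{i,j}D_{ij}]$. For each integer $1\le r\le\min\{d_*,N-1\}$, some
readout and head give, for all $i,j$,
\[
 0\le\widehat Y_{ij}\le Y_{ij}\le\widehat Y_{ij}+L_q\sqrt{2\lambda_{r+1}}.
\]
In particular, the error vanishes when $r\ge\rank B$.
\end{theorem}

\begin{proof}
\textbf{Necessity.}
Suppose $\widehat Y=Y$. Let $X$ have rows $(W_{\mathsf h}\varphi(s_i))^\top$,
and let $\nu$ list their squared norms. Injectivity of $q$ gives
$D^{\circ2}=\nu\one^\top+\one\nu^\top-2XX^\top$. As $J\one=0$, we get
$B=(JX)(JX)^\top\succeq0$ and $\rank B\le\rank W_{\mathsf h}\le d_*$.

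\textbf{Interpolation.}
Choose $v$ outside the finitely many hyperplanes $(s_i-s_j)^\perp$, $i\ne j$,
and relabel so that the numbers $t_i=v^\top s_i$ increase. Evaluating
$1,(t-t_1)_+,\dots,(t-t_{N-1})_+$ at $t_1,\dots,t_N$ gives a triangular matrix
with positive diagonal. Hence a readout with $N-1$ hidden units can take any
prescribed values at $s_1,\dots,s_N$.

\textbf{Truncation.}
Let $B\succeq0$ and $1\le r\le\min\{d_*,N-1\}$, and let $V$ be spanned by $r$
leading orthonormal eigenvectors of $B$. Use the head in Eq.~(\ref{eq:head}) and
prescribe $\varphi(s_i)=UP_VB^{1/2}e_i$. For $u=e_i-e_j$ we have $Ju=u$, so
\[
 \|B^{1/2}u\|^2=-\tfrac12u^\top D^{\circ2}u=D_{ij}^2,
 \qquad\text{while}\qquad
 \widehat\rho(G_i,G_j)=\|P_VB^{1/2}u\|.
\]
The triangle inequality now gives
\[
 0\le D_{ij}-\widehat\rho(G_i,G_j)\le\|(I-P_V)B^{1/2}u\|
 \le\sqrt{2\lambda_{r+1}}.
\]
Applying $q$ proves (ii). If $\rank B\le d_*$, take $r=\min\{d_*,N-1\}$. Since
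$B\one=0$, we have $\rank B\le r$, so $\lambda_{r+1}=0$ and
$\widehat\rho(G_i,G_j)=D_{ij}$. This proves sufficiency in (i), with no
Lipschitz assumption.
\end{proof}

\subsection{From score error to retrieval and stitching}

Both guarantees start from the usual comparison for an approximate minimizer: if
$\widehat c$ minimizes $\widehat h$ on a finite set, then for any function $h$
and any $c$ in that set,
\begin{equation}\label{eq:basic}
 h(\widehat c)-h(c)\le(h-\widehat h)(\widehat c)-(h-\widehat h)(c).
\end{equation}
Ties are broken measurably throughout.

\begin{theorem}[Layer retrieval]\label{thm:retrieval}
Let $Y,\widehat Y\in\R^K$, $K\ge2$, be the random target and predicted scores of
a candidate list, with $r_K=\E\|\widehat Y-Y\|^2/K<\infty$. Let $j_\star$
minimize $Y_j$, let $\widehat j$ minimize $\widehat Y_j$, and put
$\mathcal R=Y_{\widehat j}-Y_{j_\star}$. Then $\E\mathcal R^2\le2Kr_K$ and
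$0\le\E\mathcal R\le\sqrt{2Kr_K}$. If all $Y_j\in[0,B_{\rm tar}]$, then also
$\E\mathcal R\le B_{\rm tar}$. If the gap $\Delta$ between the two smallest
targets is almost surely positive, then for all $\gamma>0$,
\[
 \Pr\{\widehat j\ne j_\star\}
 \le\min\bigl\{1,\ \Pr\{\Delta\le\gamma\}+2Kr_K/\gamma^2\bigr\}.
\]
\end{theorem}

\begin{proof}
By Eq.~(\ref{eq:basic}),
$0\le\mathcal R\le\langle e_{\widehat j}-e_{j_\star},Y-\widehat Y\rangle
\le\sqrt2\,\|\widehat Y-Y\|$. This gives the second moment bound, and Jensen's
inequality gives the first. Bounded targets give $\mathcal R\le B_{\rm tar}$.
Finally, $\widehat j\ne j_\star$ and $\Delta>\gamma$ together force
$\mathcal R^2>\gamma^2$, so Markov's inequality gives the last claim.
\end{proof}

For stitching, each $c$ in a nonempty finite bank $\mathcal C$ indexes a fitted
model. Its risk $R_c$ is the population mean of a loss with values in
$[0,B_\ell]$, and $R_\star=\min_{\mathcal C}R_c$. We condition on all information
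available before validation, including the fitted models, their scores, and a
nonempty shortlist $\mathcal S\subseteq\mathcal C$ of size $m$. The empirical
risk $\widehat R_c$ uses $n\ge1$ i.i.d.\ examples from the population, drawn
independently of that information. Let $\widehat c$ minimize $\widehat R_c$ on
$\mathcal S$. For $h:\mathcal C\to\R$ and nonempty $T\subseteq\mathcal C$, write
\[
 A_h(T)=\min_T h-\min_{\mathcal C}h,\qquad B_{\rm screen}=A_R(\mathcal S).
\]

\begin{theorem}[Stitching candidate selection]\label{thm:stitch}
For $0<\eta<1$, put $a_n=B_\ell\sqrt{\log(2m/\eta)/(2n)}$.

(i) With probability at least $1-\eta$,
$R_{\widehat c}-R_\star\le B_{\rm screen}+2a_n$. Moreover,
\[
 \E[R_{\widehat c}-R_\star]\le B_{\rm screen}+B_\ell\sqrt{\log m/(2n)}.
\]

(ii) Let $\delta_c$ be the true relation scores. Suppose that
$|R_c-\Gamma(\delta_c)|\le\zeta$ on $\mathcal C$, where $\Gamma$ is
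nondecreasing and $L$-Lipschitz on an interval containing these scores. Then
$B_{\rm screen}\le LA_\delta(\mathcal S)+2\zeta$. In particular,
$B_{\rm screen}\le2\zeta$ if $\mathcal S$ contains a minimizer of $\delta$ over
$\mathcal C$.

(iii) Suppose also that the predicted scores satisfy
$|\widehat\delta_c-\delta_c|\le E$ on $\mathcal C$. If $\mathcal S$ contains a
minimizer of $\widehat\delta$ over $\mathcal C$, then
$B_{\rm screen}\le2LE+2\zeta$. If $\mathcal S$ contains
\[
 \mathcal S_{\rm safe}=
 \bigl\{c:\widehat\delta_c\le\min\nolimits_{\mathcal C}\widehat\delta+2E\bigr\},
\]
then it contains every minimizer of $\delta$. With probability at least
$1-\eta$, these two cases give $R_{\widehat c}-R_\star\le2LE+2\zeta+2a_n$ and
$R_{\widehat c}-R_\star\le2\zeta+2a_n$, respectively.
\end{theorem}

\begin{proof}
\textbf{Validation.}
The case $B_\ell=0$ is trivial. Otherwise, let $c_0$ minimize $R$ on
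$\mathcal S$, and put $Z_1=\max_{c\in\mathcal S}(R_c-\widehat R_c)$ and
$Z_2=\widehat R_{c_0}-R_{c_0}$. Eq.~(\ref{eq:basic}) gives
$R_{\widehat c}-R_\star\le B_{\rm screen}+Z_1+Z_2$. Hoeffding's lemma
\citep{hoeffding1963} states that $\E e^{t(X-\E X)}\le e^{t^2b^2/8}$ for all
real $t$ when $X\in[0,b]$. Using independence and bounding a maximum by a sum,
we obtain
\[
 \E e^{tZ_i}\le m\,e^{t^2B_\ell^2/(8n)}\qquad(t>0,\ i=1,2).
\]
Markov's inequality at $t=4na_n/B_\ell^2$ gives $\Pr\{Z_i>a_n\}\le\eta/2$.
Jensen's inequality gives
\[
 \E Z_1\le\inf_{t>0}\Bigl(\frac{\log m}{t}+\frac{tB_\ell^2}{8n}\Bigr)
 =B_\ell\sqrt{\frac{\log m}{2n}},
\]
and $\E Z_2=0$. This proves (i).

\textbf{Screening.}
Changing a function by at most $\varepsilon$ changes each of its minima by at
most $\varepsilon$, so it changes $A_h(T)$ by at most $2\varepsilon$. Since
$\min_T(\Gamma\circ\delta)=\Gamma(\min_T\delta)$, we get
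\[
 A_R(\mathcal S)\le A_{\Gamma\circ\delta}(\mathcal S)+2\zeta
 \le LA_\delta(\mathcal S)+2\zeta,
\]
which is (ii). Likewise, $|A_\delta(T)-A_{\widehat\delta}(T)|\le2E$. For
$T=\mathcal S$ containing a predicted minimizer, this gives
$A_\delta(\mathcal S)\le2E$. For $T=\{c\}$ with $c$ a true minimizer, it gives
$c\in\mathcal S_{\rm safe}$. Combining these facts with (i) and (ii) proves
(iii).
\end{proof}

\end{document}
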